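\documentclass[final,3p,times]{elsarticle}
\usepackage{amssymb}
\usepackage[fleqn]{amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newproof{pf}{Proof}
\newproof{pot}{Proof of Theorem \ref{thm:main}}
\newdefinition{algo}{Algorithm}
\newdefinition{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\nr}[1]{\left\|{#1}\right\|}
\newcommand{\eps}{\varepsilon}
\newcommand{\hu}{\hat u}
\newcommand{\hv}{\hat v}
\newcommand{\tu}{\tilde u}
\newcommand{\tv}{\tilde v}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\begin{document}

\begin{frontmatter}

\title{Superlinear convergence of the Newton-Anderson method\\
at generic degenerate roots in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pollock and Schwartz conjectured from benchmark tests that Anderson acceleration makes Newton's method superlinearly convergent at roots with a singular Jacobian. A generic form of this conjecture is proved for null spaces of every dimension $d$, with no safeguard, restart or assumption on the optimization coefficients. The depth $m$ must be at least $d$, the number $n$ of unknowns must be sufficiently large in terms of $m$, and the iteration is started from $m+1$ points. For almost every Gaussian perturbation of the nonlinear terms of a $C^4$ system, convergence is then superlinear from all but a vanishing fraction of the starting data near the root. Up to an error exponentially small in $n$, the order is the root $\lambda>1$ of $\lambda^{m+d+2}=\lambda^{m+d+1}+1$.
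\end{abstract}

\begin{keyword}
Anderson acceleration \sep Newton's method \sep singular Jacobian \sep order of convergence
\MSC[2020]{65B05, 65H10}
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

The aim of this paper is to give a convergence theory for the Newton-Anderson method at degenerate roots, meaning solutions $x^\ast$ of $f(x)=0$ at which $f'(x^\ast)$ is singular. Newton's method typically converges only linearly to such roots \cite{Reddien78,DKK83,Griewank85}. In the tests of Pollock and Schwartz \cite{PS20}, Anderson acceleration \cite{Anderson65} removed this slow convergence without the tuning parameters of the scheme of Kelley and Suresh \cite{KeSu83}. They conjectured that the convergence is superlinear, and left open how the depth should be matched to the problem.

For scalar equations and depth one, the conjecture was proved in \cite{Pollock19}. For systems, Dallas and Pollock \cite{DP23} proved local convergence, with an improved linear bound, for a safeguarded method of depth one when the null space of $f'(x^\ast)$ is one-dimensional. Their result was extended to adaptive safeguarding in \cite{DPR24} and to perturbed Newton methods in \cite{Dallas25}. These results do not give superlinear convergence at a degenerate root, and larger null spaces are left for future work in \cite{DPR24}.

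Here the unsafeguarded iteration is analyzed for a null space of any dimension $d$ and any depth $m\ge d$, for generic problems with sufficiently many unknowns. Throughout, $(\cdot,\cdot)$ and $\nr{\cdot}$ are the Euclidean inner product and norm.

\begin{algo}[Newton-Anderson($m$) from a full starting window]\label{alg:na}
Choose $x_0,\ldots,x_m$. Compute $w_j=-[f'(x_j)]^{-1}f(x_j)$ for $j<m$.
\\ \noindent For $k=m,m+1,\ldots$
\\ \indent Compute $w_k=-[f'(x_k)]^{-1}f(x_k)$
\\ \indent Find $\alpha_{k-m},\ldots,\alpha_k$ with sum one that minimize $\|\sum_{j=k-m}^k\alpha_jw_j\|$
\\ \indent Set $x_{k+1}=\sum_{j=k-m}^k\alpha_j(x_j+w_j)$
\end{algo}

The recurrence is that of \cite[Algorithm 3]{PS20} without damping. The initialization differs: there $x_1,\ldots,x_m$ are generated from $x_0$, while here they are chosen freely, as in a secant method. The algorithm is called well defined if every $f'(x_k)$ is invertible and every minimizer is unique.

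\subsection{Convergence theory}\label{subsec:thy}

Genericity is understood in the manner of \cite{HSY92}: an arbitrary problem is given an arbitrarily small random perturbation. The perturbation changes neither the root nor the Jacobian at the root.

\begin{assumption}\label{assume:f}
Let $f_0\in C^4(\R^n,\R^n)$ satisfy $f_0(x^\ast)=0$ and $\dim\ker f_0'(x^\ast)=d\ge1$. For some $\rho>0$, let
\[
f(x)=f_0(x)+\rho\sum_{s\ge2}\frac1{s!}\,G_s(x-x^\ast,\ldots,x-x^\ast),
\]
where the entries of the $s$-linear maps $G_s:(\R^n)^s\to\R^n$ are independent standard Gaussian variables.
\end{assumption}

The series almost surely defines an entire function.

\begin{thm}[Superlinear convergence at generic degenerate roots]\label{thm:main}
Let $1\le d\le m$, and let $\lambda>1$ solve
\begin{align}\label{eqn:lambda}
\lambda^{m+d+2}=\lambda^{m+d+1}+1 .
\end{align}
There is a constant $C_m$ such that the following holds whenever $0<\eps<\lambda-1$ and $n\ge C_m\log(1/\eps)$. Let Assumption \ref{assume:f} hold. Call a starting window $(x_0,\ldots,x_m)$ successful if Algorithm \ref{alg:na} is well defined, $x_k\to x^\ast$, the coefficient vectors $(\alpha_{k-m},\ldots,\alpha_k)$ tend to $(0,\ldots,0,1)$, and
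\begin{align}\label{eqn:order}
\nr{x_k-x^\ast}^{\lambda+\eps}\le\nr{x_{k+1}-x^\ast}\le\nr{x_k-x^\ast}^{\lambda-\eps}
\quad\text{for all large }k.
\end{align}
Then for almost every $f$, among the windows with $\max_j\nr{x_j-x^\ast}\le t$, the fraction by volume that is successful tends to one as $t\to0$.
\end{thm}

For $m=d=1,2,3$, the orders are $\lambda\approx1.380$, $1.285$ and $1.232$. For fixed $d$, the order decreases as $m$ grows.

Equation \eqref{eqn:lambda} comes from two coupled scales. If $r_k$ is the size of the error along the null space and $r_k\theta_k$ its size in the orthogonal directions, then
\begin{align}\label{eqn:heur}
r_{k+1}\approx r_k\theta_{k-d},\qquad \theta_{k+1}\approx r_{k-m}.
\end{align}
These relations require the directions of the errors to stay in general position and away from the singular set of $f'$. For multipoint secant methods, general position is classically a hypothesis \cite[Chapter 11]{OR70}. Most of the work below goes into proving it for all $k$.

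The expansion of the Newton step is of the kind used in \cite{Reddien78,DKK83,DP23}. Perturbing a map by polynomials that vanish along the past of an orbit is an idea of Kaloshin and Hunt \cite{KH07}. Vanishing factors at the most recent iterates would make the perturbation too weak here, so those iterates are handled by orthogonality instead. This is why $n$ must be large. The proof also uses successive Gaussian conditioning, as in \cite{Bolthausen14}, and the computation behind the Kac-Rice formula \cite{AW09}.

Section \ref{sec:step} analyzes one step. Section \ref{sec:scales} shows that \eqref{eqn:heur} persists under certain separation conditions, and Section \ref{sec:prob} shows that these rarely fail. Section \ref{sec:dofc} treats the first iterations and proves the theorem.

\section{One-step estimates}\label{sec:step}

Take $x^\ast=0$. Let $N=\ker f'(0)$ and $X=N^\perp$, with orthogonal projections $P_N$ and $P_X$. Choose an invertible matrix $S$ with $Sf'(0)=P_X$, and replace $f$ by $Sf$. This leaves the Newton steps unchanged, and gives
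\[
f(x)=P_Xx+Q(x,x)+T(x)+O(\nr x^4),
\]
with $Q$ symmetric bilinear and $T$ homogeneous cubic. The restrictions of $Q$ to $N\times N$, $N\times X$ and $X\times X$ are nondegenerate Gaussians, independent of each other and of $T$. For $u\in N$, define
\[
B(u)=P_NQ(u,\cdot)|_N,\qquad \Sigma=\{u\in N:\det B(u)=0\}.
\]

\begin{lem}[Distance to the singular cone]\label{lem:cone}
Almost surely, there is a finite $\Lambda$ such that
\begin{align}\label{eqn:FL}
\Sigma\ne N,\qquad \nr f_{C^4(\nr x\le1)}\le\Lambda,\qquad
\nr{B(u)^{-1}}\le\Lambda/\dist(u,\Sigma)\quad(u\notin\Sigma).
\end{align}
\end{lem}
\begin{pf}
A symmetric bilinear map can be prescribed freely on $\{u\}\times N$ when $u\ne0$, so $(B,u)\mapsto B(u)$ is a submersion there. By the parametric transversality theorem, for almost every $B$ the map $u\mapsto B(u)$ on $N\setminus\{0\}$ is transverse to each manifold of matrices of fixed rank. In particular $\Sigma\ne N$.

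Near $u_0\in\Sigma\setminus\{0\}$, let $Z(u)$ be the Schur complement in $B(u)$ of a block of maximal size that is invertible at $u_0$. The least singular values of $B(u)$ and $Z(u)$ are comparable, and transversality says that $Z$ is a submersion at $u_0$. Since $Z(u)$ is at distance $\sigma_{\min}(Z(u))$ from a singular matrix, $\dist(u,\Sigma)=O(\sigma_{\min}(Z(u)))$. Compactness of the unit sphere and homogeneity give the last bound in \eqref{eqn:FL}. \qed
\end{pf}

Let $\mathcal F_\Lambda$ be the set of $f$ that satisfy \eqref{eqn:FL}.

\subsection{The Newton step}

Given scales $r,\theta>0$, write a point and its Newton step as
\begin{align}\label{eqn:coords}
x=u+v=r(\hu+\theta\hv),\qquad w=-r(\tfrac12\tu+\theta\tv),\qquad
\tu=\hu-\theta\xi,\quad \tv=\hv-r\eta,
\end{align}
with $u,\hu,\xi\in N$ and $v,\hv,\eta\in X$. This defines $\xi$ and $\eta$, and it gives
\begin{align}\label{eqn:newtonpoint}
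x+w=\tfrac12r\tu+r\theta(\xi+r\eta).
\end{align}
Unless stated otherwise, the \emph{natural scales} $r=\nr u$ and $\theta=\nr v/\nr u$ are used, so that $\hu$ and $\hv$ are unit vectors. For a scalar or vector function $\varphi$, set
\[
D_x\varphi=\big(\varphi'(x)(\tfrac12u+v)-\varphi(x)\big)/(r^2\theta).
\]

\begin{lem}[Expansion of the Newton step]\label{lem:newton}
Let $f\in\mathcal F_\Lambda$, let $r$ be small, and let $\theta,\hu,\hv$ be bounded. For any choice of scales, the equation $f'(x)w=-f(x)$ is equivalent to
\begin{align}\label{eqn:newton}
\eta+Q(\hu+\theta\hv,\xi)+E(\xi+\eta)=D_xf
=Q(\hu+\theta\hv,\hv)+\frac r\theta\Big(\tfrac12T(\hu)+O(\theta+r)\Big),
\end{align}
where $E$ is a linear map of norm $O(r)$. For a unit vector $\hu\notin\Sigma$, the map $M(\hu):\xi+\eta\mapsto\eta+Q(\hu,\xi)$ has norm $O(1)$, and its inverse has norm $O(1/\dist(\hu,\Sigma))$.
\end{lem}
\begin{pf}
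By \eqref{eqn:coords}, $w=-(\frac12u+v)+r\theta(\frac12\xi+r\eta)$. The Newton equation is therefore $r^{-1}f'(x)(\frac12\xi+r\eta)=D_xf$. Inserting $f'(x)=P_X+2Q(x,\cdot)+O(r^2)$ gives the left side of \eqref{eqn:newton}. In $r^2\theta D_xf$, the linear terms cancel and the quadratic terms equal $Q(x,v)$. The cubic terms equal $\frac12T(u)+O(r^3\theta)$, and the remainder is $O(r^4)$. Finally, $M(\hu)$ is block triangular with diagonal blocks $B(\hu)$ and the identity. \qed
\end{pf}

\subsection{The Anderson step}

Quantities attached to $x_j$ carry the subscript $j$. At step $k$, put $p=k-d$, and for $k-m\le j\le k$ substitute
\[
\alpha_j=\frac{r_k}{r_j}\,\mu_jc_j,\qquad \mu_j=\min\{1,\theta_p/\theta_j\},\qquad \nu_j=\min\{1,\theta_j/\theta_p\}.
\]
Define $z\in N$ by $P_N\sum_j\alpha_jw_j=-r_k\theta_pz$. Since $\mu_j\theta_j=\nu_j\theta_p$, the optimization in Algorithm \ref{alg:na} becomes
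\begin{align}\label{eqn:ls}
\min_{c,z}\ \nr z^2+\Big\|\sum_j\nu_jc_j\tv_j\Big\|^2
\quad\text{subject to}\quad
\sum_j\mu_jc_j\tu_j=2\theta_pz,\qquad \sum_j\frac{r_k}{r_j}\mu_jc_j=1.
\end{align}
By \eqref{eqn:newtonpoint}, the next iterate is
\begin{align}\label{eqn:next}
u_{k+1}=r_k\theta_p\Big(z+\sum_j\nu_jc_j\xi_j\Big),\qquad
v_{k+1}=r_k\theta_pr_{k-m}\sum_j\frac{r_j}{r_{k-m}}\nu_jc_j\eta_j .
\end{align}
These identities are exact for any choice of scales.

Problem \eqref{eqn:ls} has the form $\min\nr{A_1y}^2$ with $A_2y$ prescribed. It is called nondegenerate if $A_2$ is onto and $y\mapsto(A_1y,A_2y)$ is injective. Its Lagrange system is then invertible. The norm of the inverse is bounded by a polynomial in $\nr{A_1}$, $\nr{A_2}$ and the reciprocals of the least singular values of these two maps.

Let $h=m-d$. When $\hv_{j-h},\ldots,\hv_{j-1}$ are independent, let the numbers $\pi_{j,i}$ minimize $\|\sum_{i=j-h}^j\pi_{j,i}\hv_i\|$ subject to $\pi_{j,j}=1$, and define
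\[
U_j=\sum_{i=j-h}^j\pi_{j,i}\,\xi_i .
\]
For $m=d$, this is just $U_j=\xi_j$.

\begin{lem}[Expansion of the Anderson step]\label{lem:anderson}
Let $K\ge2$ bound $\nr{\xi_j}$ and $\nr{\eta_j}$ for $k-m\le j\le k$, and also the reciprocals of
\[
|\det(\hu_p,\ldots,\hu_{k-1})|,\qquad|\det(\hu_{p+1},\ldots,\hu_k)|,\qquad\sigma_{\min}(\hv_{k-m},\ldots,\hv_p).
\]
Let $\vartheta$ bound all of $r_j$, $\theta_j$, $r_{j+1}/r_j$ and $\theta_{j+1}/\theta_j$ within the window. There is $C=C(m)$ such that, if $\vartheta\le K^{-C}$, the minimizer is unique, $|\alpha_j|\le K^C\vartheta$ for $j<k$, and
\begin{align}\label{eqn:step}
u_{k+1}=r_k\theta_p(\gamma U_p+e_1),\qquad
v_{k+1}=r_k\theta_pr_{k-m}(\gamma\,\pi_{p,k-m}\,\eta_{k-m}+e_2),
\end{align}
where $K^{-1}\le|\gamma|\le K$ and $\nr{e_1},\nr{e_2}\le K^C\vartheta$.
\end{lem}
\begin{pf}
The coefficients of \eqref{eqn:ls} differ by $O(K\vartheta)$ from those of
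\[
\min\ \nr z^2+\Big\|\sum_{j\le p}c_j\hv_j\Big\|^2
\quad\text{subject to}\quad\sum_{j\ge p}c_j\hu_j=0,\qquad c_k=1.
\]
Here the constraints determine $c_p,\ldots,c_k$, and the objective determines the other unknowns. The hypotheses thus bound the inverse of its Lagrange system by a power of $K$. Its solution has $z=0$ and $c_j=\gamma\pi_{p,j}$ for $j\le p$, where by Cramer's rule $|\gamma|$ is the quotient of the two determinants. The solution of \eqref{eqn:ls} differs from this by at most $\vartheta$ times a power of $K$. Substitution in \eqref{eqn:next} finishes the proof. \qed
\end{pf}

\section{Propagation of the scales}\label{sec:scales}

A direction close to $\Sigma$ worsens the conditioning of later steps. The next lemma will show that such losses accumulate more slowly than the error decreases.

\begin{lem}[Choice of exponents]\label{lem:exp}
There are $0<a<1$ and $b>0$ such that
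\begin{align}\label{eqn:exp}
a\lambda^{m+1}>1+b,\qquad\text{and, if }d\ge2,\qquad b\lambda^{d+1}>1+b'.
\end{align}
Here $b'=b$ if $h\le1$, and $b'=\max\{b,(1+b)/\lambda\}$ if $h\ge2$.
\end{lem}
\begin{pf}
The first inequality can be met whenever $b<\lambda^{m+1}-1$. By continuity, it suffices to check the second at $b=\lambda^{m+1}-1$. Put $s=1/\lambda$ and $\iota=m+d+2$, so that $s^\iota=1-s$. The requirements become
\[
s^{m+1}+s^{d+1}<1\quad(m\ge d\ge2),\qquad s^m+s^{d+1}<1\quad(m\ge d+2\ge4).
\]
By convexity, the left sides are at most $s^3+s^{\iota-3}$ and $s^3+s^{\iota-4}$. These are less than one when $s^3(1+s+s^2)>1$ and $s^4(1+s+s^2)>1$, respectively. In the first case $\iota\ge6$, so $s>0.77$. In the second $\iota\ge8$, so $s>0.81$. Both inequalities follow. \qed
\end{pf}

\subsection{Constants and induction hypotheses}

From now on, $C$ and $c$ denote positive constants that depend only on $m$. Choose $\delta=c\eps\le\eps/2$ so small that \eqref{eqn:exp} holds with $\lambda_-=\lambda-\delta$ in place of $\lambda$, and define $b'$ with $\lambda_-$ from here on. Put $q=m+d+1$ and
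\begin{align}\label{eqn:R}
R_j=0\ \ (j<0),\qquad R_0=1,\qquad R_{j+1}=R_j+R_{j-q}\ \ (j\ge0).
\end{align}

The companion matrix of this recurrence is primitive, with Perron root $\lambda$. In a suitable norm, its restriction to the invariant complement of the Perron vector has norm less than $\lambda$. An open cone $\mathcal C\subset\R^{q+1}$ of aperture $c\delta$ about the Perron vector therefore has three properties.
\begin{itemize}
\item Its vectors are positive, with ratios of consecutive entries within $\delta$ of $\lambda$.
\item If $(\ell_k,\ldots,\ell_{k-q})\in\mathcal C$ and $|\ell_{k+1}-\ell_k-\ell_{k-q}|\le c\delta\ell_k$, then $(\ell_{k+1},\ldots,\ell_{k+1-q})\in\mathcal C$.
\item It contains $(R_j,\ldots,R_{j-q})$ for all $j\ge C\log(1/\delta)$.
\end{itemize}

Take $\kappa=c\delta^2$, with $c$ as small as the estimates below require. Choose an integer $L\ge8m+8$ such that $\lambda_-^{-L}\le\kappa^2$ and $(R_j,\ldots,R_{j-q})\in\mathcal C$ for $j\ge L/2$. This is possible with $L\le C\log(1/\eps)$. Set $k_0=3L$ and $k_1=5L$, and assume $n\ge7dL$. This is the condition on $n$ in Theorem \ref{thm:main}.

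In this section and the next, $f\in\mathcal F_\Lambda$ and the starting points have norm at most $t$. The number $t$ is small, depending on $\Lambda$ and on the fixed data. Constants implied by $O(\cdot)$ may have the same dependence, but do not depend on $t$, the starting window or the iteration index.

A quantity is \emph{moderate at $j$} if it is $O(r_j^{-C\kappa})$, and \emph{negligible at $j$} if it is $O(r_j^{\,c})$. Under condition (R1) below, these notions are unchanged when $j$ is shifted by at most $Cm$. Since $\kappa$ is small, a negligible quantity stays negligible when multiplied by a moderate one or by $r_j^{-\sqrt\kappa}$.

Write $\ell_j=\log(1/r_j)$, $\hat U_j=U_j/\nr{U_j}$ and $\hat\eta_j=\eta_j/\nr{\eta_j}$. The index $j$ is \emph{regular} if
\begin{enumerate}
\item[(R1)] $(\ell_j,\ldots,\ell_{j-q})\in\mathcal C$ and $r_j^{\sqrt\kappa}\le\theta_j/r_{j-m-1}\le r_j^{-\sqrt\kappa}$;
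\item[(R2)] $\dist(\hu_j,\Sigma)\ge r_j^{b\kappa}$;
\item[(R3)] up to sign, $\hu_j$ and $\hv_j$ are within $r_j^{\chi/4}$ of $\hat U_{j-d-1}$ and $\hat\eta_{j-m-1}$, respectively.
\end{enumerate}
Here $\chi=\chi(m)>0$ is chosen so that, when (R1) holds throughout the window at step $k$, one can take $\vartheta=r_k^\chi$ in Lemma \ref{lem:anderson}.

At a regular index, $\theta_j$ and $r_j/\theta_j$ are negligible. Lemma \ref{lem:newton} then shows that $f'(x_j)$ is invertible, that
\begin{align}\label{eqn:size}
\nr{\xi_j}+\nr{\eta_j}=O(r_j^{-b\kappa}),
\end{align}
and that, up to negligible errors,
\begin{align}\label{eqn:model}
\xi_j+\eta_j=M(\hu_j)^{-1}D_{x_j}f,\qquad \eta_j=P_XQ(\hu_j,\hv_j-\xi_j).
\end{align}

Fix an orthonormal basis $g_1,\ldots,g_d$ of $N$, and define the set
\[
Y_j=\spn\{\eta_{j-2L},\ldots,\eta_{j-1}\}+
\Big\{\sum_{s=1}^dP_XQ(g_s,z_s):\ z_s\in N+\spn\{\eta_{j-m},\ldots,\eta_{j-1}\},\ \nr{z_s}\le r_j^{-\sqrt\kappa}\Big\}.
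\]
Its second summand is designed to nearly contain the later vectors $\eta_{j+1},\ldots,\eta_{j+m}$. If $h\ge1$, let $n_j$ be a unit vector in $\spn\{\eta_{j-h},\ldots,\eta_{j-1}\}$ orthogonal to $\eta_{j-h+1},\ldots,\eta_{j-1}$. The index $j$ is \emph{separated} if
\begin{enumerate}
\item[(S1)] $U_j$ has distance at least $r_j^\kappa$ from $\Sigma$ and from $\spn\{U_{j-d+1},\ldots,U_{j-1}\}$;
\item[(S2)] $\dist(\eta_j,Y_j)\ge r_j^\kappa$;
\item[(S3)] $|(\eta_j,n_j)|\ge r_j^\kappa$, if $h\ge1$.
\end{enumerate}

Finally, a run is \emph{good up to $k$} if it is well defined through $w_k$, the points $x_0,\ldots,x_k$ are distinct with $u_j,v_j\ne0$, the indices $k_0,\ldots,k$ are regular and separated, and
\begin{align}\label{eqn:early}
0<\ell_i<\ell_{k_0}\quad(i<k_0),\qquad\sum_{i<k_0}\ell_i\le2^{q+1}\ell_{k_0}.
\end{align}
For such a run and $k_0\le j\le k$,
\begin{align}\label{eqn:growth}
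\sum_{i\le j}\ell_i\le C\ell_j,\qquad \ell_j\ge\lambda_-^{\,j-k_0}\log(1/t).
\end{align}

\subsection{The induction step}

\begin{lem}[Dual vectors]\label{lem:dual}
Let $l\ge k_0+L$ be regular, and let the run be good up to $l-1$. There is a unit vector $y_l\in X$ such that
\[
|(y_l,\hv_l)|\ge r_l^{a\kappa},\qquad (y_l,\eta_s)=0\quad\text{for } l-m-1-L\le s<l,\ \ s\ne l-m-1 .
\]
\end{lem}
\begin{pf}
Put $i=l-m-1$. Suppose that $\|\eta_i-\sum_sc_s\eta_s\|<r_i^\kappa/2$, where the sum is over $i-L\le s\le i+m$ with $s\ne i$. Applying (S2) at $s=i+m,i+m-1,\ldots,i+1$ in turn shows that $c_s$ is moderate for $s>i$.

For these $s$, \eqref{eqn:model} and (R3) give $\eta_s=P_XQ(\hu_s,\pm\hat\eta_{s-m-1}-\xi_s)$ up to a negligible error, and $i-m\le s-m-1<i$. Hence $\sum_sc_s\eta_s$ is at negligible distance from $Y_i$. This contradicts (S2) at $i$.

By \eqref{eqn:size}, the distance from $\hat\eta_i$ to the span of the other $\eta_s$ is thus at least a constant times $r_i^{(1+b)\kappa}$. This exceeds $2r_l^{a\kappa}$, by \eqref{eqn:exp} and $\ell_l\ge\lambda_-^{m+1}\ell_i$. Let $y_l$ be the normalized component of $\hat\eta_i$ orthogonal to that span, and use (R3) at $l$. \qed
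\end{pf}

By (R3), $(y_l,\hv_s)$ is negligible for every regular $s\ne l$ with $l-m-1\le s\le l+m$.

\begin{lem}[Regularity of the next index]\label{lem:induct}
If the run is good up to $k\ge k_1$, then $x_{k+1}$ is well defined, $k+1$ is regular, and $\alpha_{k-m},\ldots,\alpha_{k-1}$ are negligible.
\end{lem}
\begin{pf}
Consider a combination $\sum c_i\hv_i$ of norm at most one, over at most $m+1$ consecutive indices in $[k-3m-1,k]$. Taking inner products with the vectors $y_i$ gives $|c_i|\le2r_i^{-a\kappa}$. The least singular value of such a family therefore has a moderate reciprocal. For $k-2d-1\le j\le k$, the same bound applies to the projection $-\sum_{i<j}\pi_{j,i}\hv_i$ of $\hv_j$. When $h=1$, one has $|\pi_{j,j-1}|\le1$ directly. With \eqref{eqn:size}, this gives
\begin{align}\label{eqn:Usize}
\nr{U_j}=O(r_j^{-b'\kappa}).
\end{align}
By (S1), \eqref{eqn:Usize} and (R3), both determinants in Lemma \ref{lem:anderson} have moderate reciprocals. That lemma thus applies with a moderate $K$ and $\vartheta=r_k^\chi$.

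Next, the leading terms in \eqref{eqn:step} are bounded below. Conditions (S1) and (S2) give $\nr{U_p}\ge r_p^\kappa$ and $\nr{\eta_{k-m}}\ge r_{k-m}^\kappa$. If $h=0$, then $\pi_{p,k-m}=1$. Otherwise, let $n'$ be a unit vector in $\spn\{\hv_{p-h},\ldots,\hv_{p-1}\}$ orthogonal to all of these vectors but the first. Then
\[
|\pi_{p,k-m}|=|(\hv_p,n')|/|(\hv_{p-h},n')|\ge|(\hv_p,n')| .
\]
By (R3) and the bound on singular values, $n'$ differs negligibly from $\pm n_{p-m-1}$. So (R3) and (S3) show that $1/|\pi_{p,k-m}|$ is moderate.

It follows that $r_{k+1}/(r_k\theta_p)$, $\theta_{k+1}/r_{k-m}$ and their reciprocals are moderate. Since $p-m-1=k-q$, condition (R1) at $p$ gives $|\ell_{k+1}-\ell_k-\ell_{k-q}|\le2\sqrt\kappa\,\ell_k$. This proves (R1) at $k+1$. The relative errors in \eqref{eqn:step} are $O(r_k^{\chi-C\kappa})$, and $\ell_{k+1}\le2\ell_k$, which proves (R3).

If $d=1$, then $\Sigma=\{0\}$ and (R2) is trivial. If $d\ge2$, then (S1) and \eqref{eqn:Usize} bound $\dist(\hat U_p,\Sigma)$ below by a constant times $r_p^{(1+b')\kappa}$. This exceeds $2r_{k+1}^{b\kappa}$, by \eqref{eqn:exp} and $\ell_{k+1}\ge\lambda_-^{d+1}\ell_p$. Now (R3) gives (R2). \qed
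\end{pf}

\section{Probability of separation}\label{sec:prob}

In this section, the starting window and an index $j>k_1$ are fixed. The first lemma constructs a perturbation of $f$ that leaves $w_0,\ldots,w_{j-1}$ exactly unchanged, but has a substantial effect on $\xi_j$ and $\eta_j$.

\begin{lem}[A perturbation that preserves the history]\label{lem:phi}
Let the run be good up to $j-1$. There is a scalar polynomial $\varphi(x)=\sum_{s=2}^{2j+2}\Phi_s(x,\ldots,x)/s!$ with the following properties.
\begin{enumerate}
\item[(i)] $\varphi(x_i)+\varphi'(x_i)w_i=0$ for $i<j$, and $\varphi'(x_i)=0$ for $i<j-L$.
\item[(ii)] The quadratic part of $\varphi$ vanishes on $N$. It differs from $(\hu_j,x)(y_j,x)$ by a form that is negligible at $j$.
\item[(iii)] $|D_{x_j}\varphi|\ge r_j^{(1+a)\kappa/2}\nr\Phi>0$, where $\nr\Phi$ is the Euclidean norm of the entries of all the tensors $\Phi_s$.
\end{enumerate}
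\end{lem}
\begin{pf}
The index $j$ is regular by Lemma \ref{lem:induct}. For $j-L\le l\le j$, define
\[
\varphi_l(x)=(\hu_l,x)(y_l,x)\,\psi(x),\qquad
\psi(x)=\prod_{s<j-L}\Big(1-\frac{(x_s,x)}{\nr{x_s}^2}\Big)^2 .
\]
Each $\varphi_l$ vanishes with its derivative at $x_s$ for $s<j-L$. For $j-L\le i\le j$, both $\psi(x_i)-1$ and $r_i\psi'(x_i)$ are $O(i\,r_i/r_{i-1})$, and so are negligible at $i$ by \eqref{eqn:growth}.

Form the matrix with indices $j-L\le i,l\le j$ and entries
\[
\Gamma_{il}=-\big(\varphi_l(x_i)+\varphi_l'(x_i)w_i\big)/(r_i^2\theta_i)\quad(i<j),\qquad \Gamma_{jl}=D_{x_j}\varphi_l .
\]
By \eqref{eqn:coords}, $\Gamma_{il}$ equals $\frac12(\hu_l,\hu_i)(y_l,\hv_i)$ up to an error negligible at $i$. Hence $|\Gamma_{il}|\le1$ and $|\Gamma_{ll}|\ge r_l^{a\kappa}/3$.

Every entry with $i<l$ is negligible at $l$. For $i\ge l-m-1$, this follows from the remark after Lemma \ref{lem:dual}. For $i\le l-m-2$, the entry is exactly zero. Indeed, \eqref{eqn:next} and \eqref{eqn:coords} place $P_Xx_i$ and $P_Xw_i$ in $\spn\{\eta_{i-m-1},\ldots,\eta_i\}$, which is orthogonal to $y_l$.

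Let $\Gamma^{(l)}$ be the leading principal block that ends at index $l$. It is claimed that
\[
\|(\Gamma^{(l)})^{-1}\|=O\Big(\prod_{i=j-L}^lr_i^{-a\kappa}\Big),
\]
which is moderate at $l$ by \eqref{eqn:growth}. The claim is clear for $l=j-L$. Suppose it holds for $l-1$. Then $(\Gamma^{(l-1)})^{-1}$ maps the column $(\Gamma_{il})_{i<l}$ to a vector negligible at $l$. The Schur complement of $\Gamma^{(l-1)}$ in $\Gamma^{(l)}$ thus has modulus at least $r_l^{a\kappa}/4$, and the block inversion formula gives the claim for $l$.

The last step of this induction gives negligible numbers $\beta_l$ such that $\varphi=\varphi_j+\sum_{l<j}\beta_l\varphi_l$ satisfies (i) and $|D_{x_j}\varphi|\ge r_j^{a\kappa}/4$. Property (ii) is immediate. Expanding $\varphi$ into products of linear forms gives tensors with
\[
\nr\Phi\le2\,(2j+2)!\prod_{s<j-L}(1+1/r_s)^2 .
\]
By \eqref{eqn:growth}, for small $t$ and uniformly in $j$,
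\[
\log\nr\Phi\le O(j\log j)+C\lambda_-^{-L}\ell_j\le C\kappa^2\ell_j .
\]
Since $a<1$ and $\kappa$ is small, (iii) follows. \qed
\end{pf}

The next proof uses the following case of a theorem of Wongkew \cite{Wongkew93}. In any unit ball of $\R^n$, the points within distance $s\le1$ of the zero set of a nonzero polynomial of degree at most $d$ have volume at most $C(n,d)s$. Covering $\R^n$ by unit balls gives the same bound, with another constant, for any translate of the standard Gaussian measure. Hence a Gaussian vector with any mean and with covariance at least $\sigma^2I$ lies within $s$ of such a zero set with probability $O(s/\sigma)$.

\begin{lem}[Separation rarely fails]\label{lem:prob}
Let $\mathcal E_j$ be the event that $f\in\mathcal F_\Lambda$, the run is good up to $j-1$, and $j$ is not separated. With $\kappa'=(1-a)\kappa/2$,
\[
\mathbb P(\mathcal E_j)=O\big(t^{\kappa'\lambda_-^{\,j-k_0}}\big).
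\]
\end{lem}
\begin{pf}
Condition on $G_s$ for $s>2j+2$. Then $f$ is an affine function of the finite-dimensional standard Gaussian vector $G=(G_2,\ldots,G_{2j+2})$.

\emph{The law given the history.} Let $W(G)=(w_0,\ldots,w_{j-1})$. It is defined on the open set where the run is well defined through $w_{j-1}$, with distinct nonzero iterates. For a possible value $\omega=(\omega_i)$ of $W$, the iterate $x_i$ is a smooth function of $\omega_0,\ldots,\omega_{i-1}$. Put
\[
H(\omega,G)=\big(f(x_i)+f'(x_i)\omega_i\big)_{i<j}.
\]
Then $H(W(G),G)=0$. The map $H(\omega,\cdot)$ is affine, and it is onto by Hermite interpolation. The derivative $\partial_\omega H$ is block triangular with diagonal blocks $f'(x_i)$.

Since $W'=-(\partial_\omega H)^{-1}\partial_GH$, the normal Jacobian of $W$ is a function of $\omega$ divided by $\prod_{i<j}|\det f'(x_i)|$. The level set $\{W=\omega\}$ is the part of the affine space $\{H(\omega,\cdot)=0\}$ where this product is nonzero. By the coarea formula, the law of $G$ given $W=\omega$ has a density on that affine space proportional to
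\begin{align}\label{eqn:density}
e^{-\nr G^2/2}\prod_{i<j}|\det f'(x_i)| .
\end{align}

\emph{Restriction to a fiber.} Fix $\omega$ whose level set meets $\mathcal E_j$, and take $\varphi$ from Lemma \ref{lem:phi}. By (i), the affine space is a union of parallel $n$-dimensional fibers with directions $\Phi\otimes\zeta$, $\zeta\in\R^n$. On one fiber, in orthonormal coordinates centered at its point of least norm,
\[
f=f_1+\rho\,\varphi\,S\zeta/\nr\Phi
\]
for a fixed function $f_1$. Each determinant in \eqref{eqn:density} is affine in $\zeta$, because $f'(x_i)$ changes by a matrix of rank at most one. By (i), at most $L$ of the determinants are nonconstant.

The conditional density of $\zeta$ is thus proportional to $|P(\zeta)|e^{-\nr\zeta^2/2}$, for a polynomial $P$ of degree at most $L$. All norms on these polynomials are equivalent, so the normalized density is $O(e^{-\nr\zeta^2/4})$, uniformly over the fibers.

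\emph{The failure set in a fiber.} Along the fiber, the points $x_0,\ldots,x_j$ and the vectors $\xi_i,\eta_i$ for $i<j$ are constant. So are $n_j$ and $U_j-\xi_j$. By (ii), $Q|_{N\times N}$, $\Sigma$ and $M(\hu_j)$ are also constant.

Fix a member of the fiber that lies in $\mathcal E_j$, and let $Y$ be the linear span of its set $Y_j$. Then $\dim Y\le2L+d(d+m)<\dim X$. Any other member in $\mathcal E_j$ differs from it by $\varphi$ times a vector of norm $O(1)$, since both lie in $\mathcal F_\Lambda$. As $y_j$ is orthogonal to $\eta_{j-m},\ldots,\eta_{j-1}$, property (ii) shows that the two forms $Q$ differ negligibly on $N\times(N+\spn\{\eta_{j-m},\ldots,\eta_{j-1}\})$. So for every member in $\mathcal E_j$, the set $Y_j$ lies within negligible distance of $Y$.

By \eqref{eqn:model}, a failure of (S1), (S2) or (S3) now places $M(\hu_j)^{-1}D_{x_j}f$ within $2r_j^\kappa$ of one of at most four fixed sets. One is a translate of $\Sigma+X$, and the others are hyperplanes. This vector is affine in $\zeta$. By (iii) and $\nr{M(\hu_j)}=O(1)$, the least singular value of its linear part is at least a constant times $r_j^{(1+a)\kappa/2}$.

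The Gaussian estimate above bounds the conditional probability of $\mathcal E_j$ by $O(r_j^{\kappa'})$. Since $j$ is regular, $\ell_j\ge\lambda_-^{\,j-k_0}\log(1/t)$. Integrating over the conditioned variables gives the result. \qed
\end{pf}

\section{Domain of convergence}\label{sec:dofc}

It remains to show that most runs begin well. In the first iterations, several points share the same scale, so Lemma \ref{lem:anderson} does not apply. The exact form \eqref{eqn:ls} is used instead.

\begin{lem}[The first iterations]\label{lem:start}
Let $X_0,\ldots,X_m$ be uniform in the unit ball, and independent of each other and of $f$. Almost surely, the run from $x_j=tX_j$ is good up to $k_1$ for all sufficiently small $t$.
\end{lem}
\begin{pf}
Use first the scales $r_j=t^{R_j}$ and $\theta_j=t^{R_{j-m-1}}$. They are nonincreasing in $j$. They satisfy \eqref{eqn:heur} with equality for $k\ge m$, and $r_j=t$, $\theta_j=1$ for $j\le m$. It is shown by induction on $m\le k\le k_1+m+1$ that the vector
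\begin{align}\label{eqn:state}
\big((\tu_j,\tv_j)_{0\le j\le k},\ (\xi_j,\eta_j)_{k-m\le j\le k}\big)
\end{align}
almost surely has a limit as $t\to0$, and that this limit has a density conditionally on $Q|_{N\times N}$. Limits are denoted by the same letters.

\emph{The starting window.} For $j\le m$, equation \eqref{eqn:newton} tends to
\[
\eta_j+Q(X_j,\xi_j)=Q(\hu_j,\hv_j)+Q(\hv_j,\hv_j).
\]
The operator on the left is almost surely invertible, and it does not involve $Q|_{X\times X}$. Given the $X_j$ and the other blocks of $Q$, the vectors $Q(\hv_j,\hv_j)$, $j\le m$, are jointly a nondegenerate Gaussian. So $(X_j,\xi_j,\eta_j)_{j\le m}$ has a density. Since $\tu_j=\hu_j-\xi_j$ and $\tv_j=\hv_j$ in the limit, the claim holds for $k=m$.

\emph{The Anderson step.} As $t\to0$, each of $\mu_j$, $\nu_j$, $r_k/r_j$ and $\theta_p$ tends to $0$ or $1$. Also $\mu_j=1$ for $j\ge p$ and $\nu_j=1$ for $j\le p$. Consider the limit of problem \eqref{eqn:ls} with the following special data:
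\begin{itemize}
\item $\tu_p,\ldots,\tu_k$ span $N$ and sum to zero, and the other $\tu_j$ vanish;
\item the $\tv_j$ with $\nu_j=1$ sum to zero and satisfy no other independent linear relation.
\end{itemize}
This problem is nondegenerate. Its solution has $z=0$ and all $c_j$ equal and positive.

The solution is a rational function of the data. So for almost all data, the limit problem is nondegenerate and $c_{k-m}\ne0$. By the induction hypothesis, this holds almost surely for the actual data, and the solution of \eqref{eqn:ls} converges.

By \eqref{eqn:next}, $(\hu_{k+1},\hv_{k+1})$ then converges to $c_{k-m}(\xi_{k-m},\eta_{k-m})$ plus a function of the other entries of \eqref{eqn:state}. The coefficient $c_{k-m}$ also depends only on those other entries. Replacing $(\xi_{k-m},\eta_{k-m})$ by $(\hu_{k+1},\hv_{k+1})$ therefore preserves the existence of a density. In particular, almost surely $\hu_{k+1}\notin\Sigma$ and $\hv_0,\ldots,\hv_{k+1}$ are independent.

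\emph{The next Newton step.} For $j=k+1$, equation \eqref{eqn:newton} tends to
\begin{align}\label{eqn:limit}
M(\hu_j)(\xi_j+\eta_j)=Q(\hu_j,\hv_j)+\tfrac12T(\hu_j)\lim_{t\to0}r_j/\theta_j ,
\end{align}
where the last limit is $0$ or $1$. Thus $(\xi_j,\eta_j)$ converges, and $(\tu_j,\tv_j)=(\hu_j,\hv_j)$ in the limit.

The limits found before this step depend on $Q|_{N\times X}$ only through the maps $Q(\cdot,\hv_i)|_N$ with $i\le k$. Condition on these maps, on the other blocks of $Q$, on $T$ and on the $X_i$. Since $\hv_{k+1}$ lies outside the span of the earlier $\hv_i$, the map $Q(\cdot,\hv_{k+1})|_N$ is still a nondegenerate Gaussian. By \eqref{eqn:limit}, $(\xi_{k+1},\eta_{k+1})$ has a conditional density. This completes the induction.

Because $n\ge7dL$, the same conditioning shows that almost surely the vectors
\begin{align}\label{eqn:indep}
P_XQ(g_s,g_{s'})\quad(s\le s'),\qquad P_XQ(g_s,\hv_i)\quad(1\le s\le d,\ \ m<i\le k_1+m+1)
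\end{align}
are linearly independent.

\emph{Verification of the conditions.} Return to the natural scales. They differ from those above by factors with positive finite limits, so $\ell_j/\log(1/t)\to R_j$. This gives (R1) for $L/2\le j\le k_1+m+1$. It also gives \eqref{eqn:early}, since $\sum_{i<k_0}R_i\le R_{k_0+q}\le2^qR_{k_0}$. The iterates are distinct because the $\hv_j$ are independent. Condition (R2) holds because the limit of $\hu_j$ is outside $\Sigma$.

For $k\ge L$, the limiting directions are in general position, so Lemma \ref{lem:anderson} applies with $K$ bounded as $t\to0$. The limits of $\hu_{k+1}$ and $\hv_{k+1}$ found above are nonzero. Hence the leading terms in \eqref{eqn:step} have nonzero limits, which proves (R3). It also shows that for $L\le j\le k_1$ the limits of $U_j$ and $\eta_j$ are nonzero multiples of those of $\hu_{j+d+1}$ and $\hv_{j+m+1}$. By the existence of a joint density, the quantities in (S1) and (S3) almost surely have positive limits.

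Finally, for $j\ge L$, \eqref{eqn:limit} gives $\eta_j=P_XQ(\hu_j,\hv_j-\xi_j)$ in the limit. For $k_0\le j\le k_1$, consider the vectors
\[
\eta_{j-2L},\ldots,\eta_j,\qquad P_XQ(g_s,g_{s'})\ \ (s\le s'),\qquad P_XQ(g_s,\eta_i)\ \ (j-m\le i<j).
\]
Their limits are independent by \eqref{eqn:indep}. Those other than $\eta_j$ span a space that contains $Y_j$, so $\dist(\eta_j,Y_j)$ stays bounded below. Since $r_j^\kappa\to0$, conditions (S1)--(S3) hold for small $t$. \qed
\end{pf}

\begin{pot}
Let $\mathcal B_t$ be the set of starting windows with $\max_j\nr{x_j}\le t$. By Lemma \ref{lem:start}, Fubini's theorem and dominated convergence, for almost every $f$ the fraction of $\mathcal B_t$ whose run is good up to $k_1$ tends to one.

Fix $\Lambda$. For $f\in\mathcal F_\Lambda$, let $F(t)$ be the fraction of $\mathcal B_t$ whose run is good up to $k_1$ but not up to every $k$. Put $F(t)=0$ for other $f$. By Lemma \ref{lem:induct}, for small $t$ the first failure of such a run is one of the events $\mathcal E_j$. Lemma \ref{lem:prob} then gives
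\[
\mathbb E\,F(t)=O\Big(\sum_{j>k_1}t^{\kappa'\lambda_-^{\,j-k_0}}\Big)=O(t^{\kappa'}).
\]
Hence $\sum_iF(2^{-i})$ is almost surely finite. For $2^{-i-1}\le t\le2^{-i}$, one has $F(t)\le2^{n(m+1)}F(2^{-i})$. Thus $F(t)\to0$ almost surely. By Lemma \ref{lem:cone}, taking $\Lambda=1,2,\ldots$ covers almost every $f$.

A run that is good up to every $k$ is well defined. It has $r_k\to0$, $\theta_k\to0$, and $|\ell_{k+1}/\ell_k-\lambda|\le\eps/2$ for $k\ge k_0$. Since $\nr{x_k}/r_k\to1$, \eqref{eqn:order} follows. The statement about the coefficients is contained in Lemma \ref{lem:induct}. \qed
\end{pot}

\section{Conclusion}\label{sec:conc}

For generic systems with sufficiently many unknowns, and for most full starting windows near the root, the superlinear convergence conjectured in \cite{PS20} holds whenever the depth is at least the dimension of the null space. Boundedness of the optimization coefficients is a conclusion of the analysis, and no safeguard is needed.

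The order \eqref{eqn:lambda} also describes the role of the depth. The newest $d+1$ Newton steps remove the null component of the error to leading order. The older steps enlarge the transverse component and so lower the order. Among the depths covered, $m=d$ gives the largest $\lambda$.

The theorem does not decide the behavior on any particular benchmark problem. It does not cover small $n$, depths $m<d$, or the initialization of \cite{PS20} from a single point. That initialization forces linear relations among the first error directions, so the proof of Lemma \ref{lem:start} does not apply to it. The order has also been determined only up to an error that is exponentially small in $n$.

\end{document}
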